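# The Worst-Case Iteration Count of Alternating Minimization for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternating Minimization (AM) is the algorithm of Bonchi, Gionis, Gullo and Ukkonen for chromatic correlation clustering with a prescribed number $K$ of clusters. Their analysis leaves its number of iterations unbounded. We determine the worst case on $n$-vertex graphs, for fixed $K$ and for both ways of implementing the reassignment step.

If vertices move one at a time, the answer is $\Theta(n^2)$, and the lower bound holds for *every* order of visiting them. The construction also gives an unweighted graph and a cut from which every run of single-vertex local search for Max-Cut has length $\Omega(n^2)$, improving the $\Omega(n^{2-\epsilon})$ bound of Papp and Wattenhofer. If vertices move simultaneously, the longest terminating runs have $2^{\Theta(n)}$ iterations, and deciding termination is **PSPACE**-complete, even for bounded degree.

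From a specified initial solution, two clusters and two colors suffice for these results. With $O(K^2/\varepsilon)$ colors and dense graphs, both iteration lower bounds hold with probability at least $1-\varepsilon$ from a uniformly random initial solution.

**Keywords:** Clustering, Edge-labeled graphs, Local search, Lower bounds.

## 1. INTRODUCTION

Chromatic correlation clustering asks for a partition of an edge-colored graph into clusters that resemble monochromatic cliques. Bonchi et al. [2] introduced the problem with three algorithms. Only one of them, AM, lets the user choose the number $K$ of clusters. It starts from a random solution and repeats two steps: send each vertex to its best cluster, then give each cluster its best color.

On a graph with $n$ vertices and $m$ edges, AM takes $O(s(Kn+m))$ time, where $s$ is the number of iterations. It is the slowest method in the experiments of [2], whose authors attribute this mostly to $s$. One may hope for a good bound on $s$, since the input has no numerical weights, the start is random, and every iteration treats all the vertices. We show that the obvious bounds are essentially the best possible.

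**Two implementations.** The reassignment step has two readings. In the *in-place* version, each vertex sees the moves made before its turn. This is the version for which the cost decreases monotonically, as stated in [2]. In the *batch* version, all scores are computed first and all vertices then move. This is how the step is described in the running-time analysis of [2]. We treat both, with ties resolved in favor of the current choice.

**Contributions.**

- We construct an unweighted graph and a cut from which every run of single-vertex local search for Max-Cut moves one and the same vertex $\Omega(n^2)$ times (Theorem 1). The earlier bound for all runs was $\Omega(n^{2-\epsilon})$ moves in total [9].
- We deduce that, from a suitable start with two clusters and two colors, in-place AM needs $\Omega(n^2)$ iterations under every visiting order (Corollary 1).
- From a suitable start with two clusters, two colors and bounded degree, batch AM can terminate after $2^{\Omega(n)}$ iterations. Deciding whether it terminates is **PSPACE**-complete (Theorem 2). With two clusters and one color, terminating runs have length $O(n^2)$.
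- For fixed $K\ge2$ and $\varepsilon>0$, both iteration lower bounds hold with probability at least $1-\varepsilon$ under uniformly random initialization, on dense instances with $O(K^2/\varepsilon)$ colors (Theorem 3).

Section 2 defines the algorithm and gives the upper bounds. Sections 3 and 4 treat the two implementations, and Section 5 treats random initialization. Section 6 reviews earlier work.

## 2. PROBLEM DEFINITION

An instance consists of $n$ vertices, a set $L$ of colors, and a label $\ell(x,z)\in L\cup\{l_0\}$ for each unordered pair of distinct vertices. Pairs labeled $l_0$ are *non-edges*, and the other $m$ pairs are *edges*. For a color $c$, let $w_c(x,z)$ be $1$ if $\ell(x,z)=c$, be $-1$ if $\ell(x,z)=l_0$, and be $0$ otherwise. The objective of [2] can be written as follows.

**Problem 1** *Find a clustering $\mathcal C:V\to\{1,\dots,K\}$ and cluster colors $c_1,\dots,c_K\in L$ minimizing*
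$$m-\sum_{k=1}^K\ \sum_{\{x,z\}\subseteq\mathcal C^{-1}(k)}w_{c_k}(x,z).$$

The *score* of cluster $k$ for vertex $x$ is the sum of $w_{c_k}(x,z)$ over all $z\ne x$ in that cluster. An *iteration* of AM has two steps.

1. Every vertex is assigned to a cluster of maximum score.
2. Every cluster receives a color that is most frequent among its edges.

On a tie, the current choice is kept if it is optimal, and otherwise the optimal choice of least index is taken. AM stops after an iteration that changes nothing.

In-place AM visits each vertex once in step 1 and uses the current scores. We allow any visiting order, chosen adaptively and anew in each iteration. Batch AM uses the scores from the beginning of the iteration.

**Example 1** *Let the graph be a single edge, with one color, and put its ends in different clusters. In-place AM joins them. Batch AM swaps them forever.*

For batch AM we therefore ask whether a run terminates, and how long a terminating run can be. When $K=2$, we name the clusters $+1$ and $-1$.

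**Proposition 1** *(i) In-place AM stops within $\binom n2+1$ iterations. (ii) A terminating run of batch AM has at most $K^n|L|^K$ iterations. (iii) If $K=2$ and $|L|=1$, a terminating run of batch AM has $O(n^2)$ iterations.*

*Proof.* In (i), every change lowers an integer cost that lies in $[0,\binom n2]$. In (ii), the run is deterministic, so no two of its iterations begin at the same solution.

Part (iii) is the classical potential argument of [6, 11]. Let $Z$ have diagonal entries $1$ and off-diagonal entries $2w_c(x,z)$. The clusterings satisfy $y(t+1)=\operatorname{sgn}(Zy(t))$, and all entries of $Zy(t)$ are odd. Put $\Phi_t=y(t+1)^{T}Zy(t)\in[0,2n^2]$. Since $Z$ is symmetric,
$$\Phi_t-\Phi_{t-1}=(y(t+1)-y(t-1))^TZy(t),$$
which is at least $2$ unless $y(t+1)=y(t-1)$. After $O(n^2)$ iterations the run has thus stopped or entered a cycle of length two. ∎

We first prove the lower bounds from starting points of the following kind.

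**Definition 1 (seed)** *A* seed *is an instance with $L=\{\mathrm{red},\mathrm{blue}\}$ and a partition into two clusters, in each of which one color has strictly more edges than the other. A run from the seed is a run with $K=2$ that starts from this partition and these majority colors.*

## 3. THE IN-PLACE ALGORITHM

Let $H$ be a simple graph whose vertices have signs $y(v)\in\{\pm1\}$. Following [9], the *balance* of $v$ is $-y(v)\sum_{w\sim v}y(w)$, and $v$ is *switchable* if its balance is negative. These are exactly the vertices whose change of sign enlarges the cut.

Our graph works like the gear train of a clock. A gear is an odd ring whose signs alternate except at one place, and it turns as this place moves around the ring. Each gear drives one that has a third as many vertices and makes three times as many moves. The sizes thus sum to $O(n)$, while $\Theta(n)$ moves of the largest gear cause $\Theta(n^2)$ moves of the smallest.

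Fix $r\ge1$. For $0\le p\le r$ put
$$M_p=3^{p+5},\qquad T_p=\frac{3^{p+1}-1}{2},\qquad \rho_p=5\cdot3^p,$$
$$I_p=\{d\text{ odd}:|d|<2\rho_p\},\qquad U_p=\{u\text{ odd}:-5\le u\le 6T_p+5\},$$
and let $J=M_r/3$. Note that $T_0=1$ and $T_p=3T_{p-1}+1$. In each residue class modulo 3, the set $U_p$ has one negative element and $T_p+1$ positive elements.

**Definition 2 (gear train)** *The graph $H_r$ has vertices $v(p,i)$ for $0\le p\le r$, where the integer $i$ is read modulo $M_p$. It also has two sets $F_{+1},F_{-1}$ of $M_r$ vertices each. Its edges are as follows.*

- *(a) $v(p,i)\sim v(p,i+d)$ for $d\in I_p$.*
- *(b) $v(p+1,j)\sim v(p,3j+u)$ for $p<r$ and $u\in U_p$.*
- *(c) $F_{+1}$ is completely joined to $F_{-1}$. For $-J\le i<J$, the vertex $v(r,i)$ is joined to $T_r$ vertices of $F_{(-1)^i}$.*

Rule (b) is well defined because $M_p$ divides $3M_{p+1}$. The elements of $I_p$ are distinct and nonzero modulo $M_p$, and those of $U_p$ are distinct modulo $M_p$. So the rules create no loops or repeated edges.

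Let $\sigma_p(t)=(-1)^{\lfloor t/M_p\rfloor}$. An integer vector $a=(a_0,\dots,a_r)$ defines signs by
$$y_a(v(p,i))=(-1)^i\sigma_p(i-a_p),\qquad y_a=\pm1\text{ on }F_{\pm1}.$$
As $M_p$ is odd, the first expression depends only on $i$ modulo $M_p$. Increasing $a_p$ by one changes the sign of $v(p,a_p)$ and of no other vertex.

### 3.1 Theoretical analysis

To follow the process we unroll the rings.

**Definition 3 (events)** *An* event *is a pair $(p,i)$ with $0\le p\le r$ and $i\in\mathbb Z$. Its* level *is $p$ and its* time *is $3^pi$. Events are neighbors according to rules (a) and (b), without modular reduction. Given $a$, the event $(p,i)$ is* done *if $i<a_p$ and* pending *otherwise. The vector $a$ is* admissible *if $0\le a_r\le J$ and every earlier neighbor of a done event is done.*

Neighbors have different times, since $d$ and $u$ are odd. The vector $a=0$ is admissible, because its done events are those of negative time.

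**Lemma 1** *For an event of level $p$, the number of later neighbors minus the number of earlier neighbors is $-1$ if $p<r$, and $T_r-1$ if $p=r$. Moreover, an admissible $a$ satisfies $|a_p-3a_{p+1}|\le3$ for all $p<r$.*

*Proof.* Neighbors on the same level contribute $0$ to the difference. If $p\ge1$, the level below has $3T_{p-1}+3$ later and $3$ earlier neighbors, which contribute $T_p-1$. This value is also correct for $p=0$. If $p<r$, the level above has one later and $T_p+1$ earlier neighbors, which contribute $-T_p$.

The event $(p+1,a_{p+1}-1)$ is done, hence so is its earlier neighbor $(p,3a_{p+1}-4)$. The event $(p+1,a_{p+1})$ is pending, hence so is its later neighbor $(p,3a_{p+1}+1)$. Thus $-3\le a_p-3a_{p+1}\le1$. ∎

A vertex has nine times as many neighbors on the level above as an event does. The construction works because the extra neighbors cancel. Define
$$\varphi(p,i)=-(-1)^i\sum_{w\sim v(p,i),\ w\notin F_{+1}\cup F_{-1}}y_a(w).$$

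**Lemma 2** *For every $a$ and every event $(p,i)$,*
$$\begin{aligned}\varphi(p,i)={}&\sum_{d\in I_p}\sigma_p(i+d-a_p)+\sum_{u\in U_{p-1}}\sigma_{p-1}(3i+u-a_{p-1})\\&+\sum_{u\in U_p,\ u\equiv i\ (\mathrm{mod}\ 3)}\sigma_p(i-u-3a_{p+1}),\end{aligned}\tag{1}$$
*where the second sum is omitted for $p=0$ and the third for $p=r$.*

*Proof.* The first two sums follow from the definition of $y_a$, because $d$ and $u$ are odd.

For the third, fix $u\in U_p$. The corresponding neighbors $v(p+1,j)$ satisfy $3j\equiv i-u\pmod{M_p}$. There are none unless $u\equiv i\pmod3$. In that case the condition is $j\equiv j_0\pmod\mu$, where $j_0=(i-u)/3$ and $\mu=M_p/3$.

Since $M_{p+1}=9\mu$, there are nine such $j$ in $[a_{p+1},a_{p+1}+M_{p+1})$. In this interval the sign of $v(p+1,j)$ is $(-1)^j$. As $\mu$ is odd, the nine signs alternate, so their sum equals the first of them. The first index is $j_0-\mu\lfloor(j_0-a_{p+1})/\mu\rfloor$, and its sign is
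$$(-1)^{j_0}\sigma_p(3j_0-3a_{p+1})=-(-1)^i\sigma_p(i-u-3a_{p+1}).$$
Summing over $u$ gives (1). ∎

**Lemma 3** *Let $a$ be admissible. The switchable vertices under $y_a$ are exactly the vertices $v(p,a_p)$ such that $(p,a_p)\ne(r,J)$ and all earlier neighbors of $(p,a_p)$ are done. All other vertices have positive balance.*

*Proof.* A vertex of $F_{\pm1}$ has $M_r$ neighbors in $F_{\mp1}$ and at most $J$ others, so its balance is positive. Every other vertex is uniquely $v(p,i)$ with $-2\rho_p\le i-a_p<M_p-2\rho_p$.

*Case 1: $i-a_p\ge2\rho_p$.* The vertex has sign $(-1)^i$, and all $2\rho_p=10\cdot3^p$ terms of the first sum in (1) equal $1$. The second sum has at most $T_p+5$ terms. The third sum, or the edges of rule (c) when $p=r$, supplies at most $T_p+2$ further terms. Since $2T_p+7=3^{p+1}+6<10\cdot3^p$, the balance is positive.

*Case 2: $-2\rho_p\le i-a_p<2\rho_p$.* We have $|u|\le3^{p+2}+2$ for $u\in U_p$. By Lemma 1, the arguments in the three sums of (1) then have absolute values at most $20\cdot3^p$, $38\cdot3^p$ and $24\cdot3^p$, respectively. Every modulus involved is at least $81\cdot3^p$. So a term is $+1$ if its argument is nonnegative and $-1$ otherwise. The terms correspond bijectively to the neighbors of the event $(p,i)$, and we obtain
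$$\varphi(p,i)=\#\{\text{pending neighbors}\}-\#\{\text{done neighbors}\}.$$

If $p=r$, then $i$ lies in the complete residue system $[-J,2J)$, so rule (c) applies to the vertex exactly when $i<J$. Put $\psi=\varphi(p,i)-T_r$ if rule (c) applies, and $\psi=\varphi(p,i)$ otherwise. The balance is $\psi$ if $(p,i)$ is pending and $-\psi$ if it is done.

Suppose $(p,i)$ is done and has $f$ done later neighbors. All its earlier neighbors are done, and $i<J$ if $p=r$. Lemma 1 gives $\psi=-1-2f$, so the balance is positive.

Suppose $(p,i)$ is pending and has $e$ pending earlier neighbors. All its later neighbors are pending. If $p=r$ and $i\ge J$, then $\psi=T_r-1+2e>0$. Otherwise $\psi=-1+2e$, which is negative for $e=0$ and positive for $e>0$. Finally, $e=0$ forces $i=a_p$, since $(p,i-1)$ is an earlier neighbor. ∎

**Theorem 1** *The graph $H_r$ has $N<851\cdot3^r$ vertices. Start from $y_0$ and repeatedly switch any nonempty set of switchable vertices. The process ends, and by then each vertex of level $0$ has switched at least $3^{2r-1}=\Omega(N^2)$ times.*

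*Proof.* We have $N=\sum_pM_p+2M_r<3.5M_r<851\cdot3^r$.

By Lemma 3, each step marks as done some events whose earlier neighbors are already done, and it never marks $(r,J)$. So the state is always $y_a$ for an admissible $a$. The coordinates of $a$ only increase, and they are bounded by Lemma 1 and $a_r\le J$. Hence the process ends.

At the end, consider a pending event of minimum time. It has the form $(p,a_p)$, and its earlier neighbors are done. No vertex is switchable, so this event is $(r,J)$. Therefore $a_0\ge3^rJ=3^{2r+4}$. The $3^5$ vertices of level $0$ switch in cyclic order, which gives the claim. ∎

**Corollary 1** *For every $r\ge1$ there is a seed with $n=\Theta(3^r)$ vertices from which in-place AM performs $\Omega(n^2)$ iterations, whatever the visiting orders.*

*Proof.* Turn the edges of $H_r$ into non-edges and color all other pairs of its vertices blue. Add two red cliques $B_{+1},B_{-1}$ of $N+1$ vertices each, with no edges between them. Join both cliques to all vertices of $H_r$ by red edges. Initially, cluster $\pm1$ consists of $B_{\pm1}$ and the vertices with $y_0=\pm1$.

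While the cliques stay in place, each cluster has at least $\binom{N+1}2$ red edges and at most $\binom N2$ blue edges, so it is red. A clique vertex then has score at least $N$ in its own cluster and at most $-1$ in the other. Thus the cliques never move.

For a vertex of $H_r$, the score of a cluster is $N+1$ minus its number of $H_r$-neighbors there. So it moves exactly when it is visited while switchable. AM cannot stop while a switchable vertex exists, and a vertex moves at most once per iteration. Theorem 1 completes the proof. ∎

**Computational complexity.** These instances have $m=\Theta(n^2)$. An implementation that scans the graph in each iteration therefore spends $\Theta(n^4)$ time on them.

## 4. THE BATCH ALGORITHM

Proposition 1(iii) depends on the same symmetric matrix being used in every iteration. With two colors there are two matrices, and AM itself chooses between them. We force it to alternate, which lets it run arbitrary computations.

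### 4.1 Switched networks

**Definition 4 (switched network)** *A* switched network *has, for each $c\in\{\mathrm{red},\mathrm{blue}\}$, a symmetric integer weight matrix $W^c$ with zero diagonal and an integer bias vector $\theta^c$. For a state $y$ with entries $\pm1$, let*
$$\Gamma(y)=\sum_{u<v}(W^{\rm red}_{uv}-W^{\rm blue}_{uv})y_uy_v+\sum_u(\theta^{\rm red}_u-\theta^{\rm blue}_u)y_u.$$
*The* active *color $c$ is red if $\Gamma(y)>0$ and blue if $\Gamma(y)<0$. In one step, all nodes $u$ simultaneously take the sign of their* field *$(W^cy+\theta^c)_u$, keeping their value if the field is zero. The* width *of the network is $\max_u\sum_c(|\theta^c_u|+\sum_v|W^c_{uv}|)$.*

**Lemma 4** *Consider a switched network with $\nu$ nodes and width at most $\Delta$, where $\Delta\ge1$, and a run on which $\Gamma$ never vanishes. There is a seed with $O(\Delta\nu)$ vertices and maximum degree $O(\Delta)$ from which batch AM simulates the run, one step per iteration. AM stops at the first step that leaves the state unchanged.*

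*Proof.* We first remove the biases. For each node $u$, add nodes $u',u''$ of value $+1$. For both colors set $W^c_{uu'}=\theta^c_u$ and $W^c_{u'u''}=\Delta+1$, and delete the bias of $u$. The new nodes always have positive fields. The fields of the old nodes and the value of $\Gamma$ are unchanged. The width is now at most $\Delta'=3\Delta+2$.

Let $q=5\Delta'$. Replace each node $u$ by two independent sets $u^{+1},u^{-1}$ of $q$ vertices. Encode a state $y$ by placing $u^\alpha$ in cluster $\alpha y_u$. The two clusters then have equal sizes.

Regard $W^c_{uv}$ as $|W^c_{uv}|$ unit *links* of color $c$ and sign $\eta=\operatorname{sgn}W^c_{uv}$. For each link and all $\alpha,\beta\in\{\pm1\}$, add perfect matchings between $u^\alpha$ and $v^\beta$:

- if $\alpha\beta=\eta$, four of color $c$ and one of the other color;
- if $\alpha\beta=-\eta$, three of the other color.

These can be chosen edge-disjoint, because $K_{q,q}$ splits into $q$ perfect matchings. All remaining pairs are non-edges. The maximum degree is at most $8\Delta'$.

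In either cluster, a link contributes $3q\eta y_uy_v$ to the number of edges of its own color minus the number of the other color. So red edges minus blue edges equals $3q\Gamma(y)$ in both clusters, and both receive the active color.

The score of a cluster for $x$ can be computed by counting $2$ for each neighbor there joined in the active color, counting $1$ for each other neighbor there, and subtracting the number of its vertices other than $x$. For $x\in u^\alpha$, consider the score of cluster $+1$ minus that of cluster $-1$:

- the cluster sizes contribute $\alpha y_u$;
- a link to $v$ of the active color contributes $(8+1-3)\alpha\eta y_v=6\alpha\eta y_v$;
- a link to $v$ of the inactive color contributes $(4+2-6)\alpha\eta y_v=0$.

With $c$ active, the difference is $\alpha(6(W^cy)_u+y_u)$. Its sign is $\alpha$ times the new value of $u$, as required. ∎

### 4.2 Simulating a computation

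A *Boolean network* updates variables $z_1,\dots,z_\nu\in\{\pm1\}$ by rules $z_i(\tau+1)=f_i(z(\tau))$, where $+1$ means true. It is *$\kappa$-local* if each rule reads at most $\kappa$ variables and each variable is read by at most $\kappa$ rules. Fix an initial state and an output variable. Let $\tau^*\le\infty$ be the first time at which the output is true.

**Lemma 5** *Fix $\kappa$. From a $\kappa$-local Boolean network one can construct in polynomial time a switched network with $O(\nu)$ nodes and width $O(1)$, and an initial state, with the following properties. The value $\Gamma$ never vanishes on the run. The run reaches a fixed point if and only if $\tau^*<\infty$, and it does not do so before step $2\tau^*$.*

*Proof.* Add to the Boolean network a complete binary tree of variables with $b$ leaves, where $\nu\le b<2\nu$. The root copies the output, every other tree variable copies its parent, and all start false. The leaves always have a common value $\lambda(\tau)$. It eventually becomes true if and only if $\tau^*<\infty$, and not before time $\tau^*$. The extended network is $(\kappa+2)$-local and has at most $3b$ variables. Below, unspecified weights and biases are zero.

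*The logic.* Create a node $u_i$ for each variable. Suppose $f_i$ reads $d_i$ variables and has $n_i$ satisfying assignments of them. For each such assignment $\xi$, create a *term node* with:

- red weight $\xi_j$ to $u_j$ for each variable $j$ read by $f_i$, and red bias $1-d_i$;
- blue weight $1$ to $u_i$, and blue bias $2$.

Give $u_i$ blue bias $n_i-1$. For each leaf $j$, create a *signal node* with red weight $1$ to $u_j$.

In a red step, a term node becomes true exactly when the $u_j$ match its assignment, and a signal node copies its leaf. In a blue step, $u_i$ becomes the disjunction of its term nodes, and every term node becomes true. The weights and biases introduced so far have total absolute value at most $\Lambda b$, for an integer $\Lambda$ that depends only on $\kappa$.

*The clock.* For each signal node $g$, add two nodes $o,o'$ with the following weights and biases.

| | weight $oo'$ | weights $go$, $go'$ | biases of $o,o'$ | bias of $g$ |
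|---|---|---|---|---|
| red | $-5\Lambda$ | $0$ | $4\Lambda$ | $0$ |
| blue | $-3\Lambda$ | $-2\Lambda$ | $-2\Lambda$ | $5\Lambda$ |

Suppose all nodes $o,o'$ have value $\omega$ and all signal nodes have value $\gamma$. Each of the $b$ copies of the table contributes
$$\Lambda(-2+4\gamma\omega+12\omega-5\gamma)$$
to $\Gamma$. This is $9\Lambda$ or $11\Lambda$ if $\omega=1$, and $-23\Lambda$ or $-5\Lambda$ if $\omega=-1$. The logic contributes at most $\Lambda b$ in absolute value. Hence red is active when $\omega=1$, and blue is active when $\omega=-1$.

If $\omega=1$, the field of $o$ and $o'$ is $-\Lambda$, so $\omega$ becomes $-1$. If $\omega=-1$, their field is $\Lambda(1-2\gamma)$, so $\omega$ becomes $-\gamma$. In this second case the signal nodes have field $9\Lambda$ and become true.

*The run.* Start with $u_i=z_i(0)$ and all other nodes true. Suppose that after $2\tau$ steps the $u_i$ hold $z(\tau)$ and $\omega=1$. The next step is red. It evaluates the term nodes on $z(\tau)$, and sets $\gamma=\lambda(\tau)$ and $\omega=-1$. The following step is blue. It puts $z(\tau+1)$ on the $u_i$, whatever their intermediate values were. It also makes all term and signal nodes true, and sets $\omega=-\lambda(\tau)$.

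While $\lambda(\tau)$ is false, the simulation continues and $\omega$ changes in every step. At the first $\tau$ with $\lambda(\tau)$ true, the two steps end with $\omega=-1$ and $\gamma=1$. From then on blue stays active, and the clock, signal and term nodes keep their values. The blue fields of the $u_i$ depend only on the term nodes, so one more step reaches a fixed point. ∎

**Theorem 2** *There is an absolute constant $D$ for which the following hold.*

*(i) For every $k\ge1$ there is a seed with $n=O(k)$ vertices and maximum degree at most $D$ from which batch AM terminates, but only after at least $2^k$ iterations.*

*(ii) Deciding whether batch AM terminates from a given seed of maximum degree at most $D$ is* **PSPACE**-*complete.*

*Proof.* For (i) we use a binary counter with variables $e_0,\dots,e_k$ and $t_1,\dots,t_k$. The variable $e_0$ is always true. The others start false and follow
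$$t_i\leftarrow t_i\oplus e_{i-1},\qquad e_i\leftarrow t_i\wedge e_{i-1}.$$
This network is 2-local. The variable $e_i$ is true for the $j$-th time one step after $e_{i-1}$ is true for the $2j$-th time. So the output $e_k$ is first true at time $2^k+k-1$. Apply Lemmas 5 and 4.

For (ii), membership follows by simulating the run up to the bound of Proposition 1(ii). For hardness, fix a deterministic one-tape linear-space Turing machine with a **PSPACE**-complete language; one exists by padding. We may assume that it accepts with its head on the first cell. Encode each cell by a constant number of bits, recording its symbol and, if the head is there, the machine state. Reserve one of these bits for the accepting state. The next content of a cell depends only on that cell and its two neighbors, so this is a $\kappa$-local network for a fixed $\kappa$. Take the accepting bit of the first cell as the output, and apply Lemmas 5 and 4. ∎

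## 5. RANDOM INITIALIZATION

AM draws its own initial solution, so it might avoid the seeds above. We assume that the initial cluster of every vertex and the initial color of every cluster are independent and uniform. The next lemma uses additional colors to steer the first iteration into any given seed.

**Lemma 6** *Fix $K\ge2$ and $0<\varepsilon<1$, and let $h=\lceil4K^2/\varepsilon\rceil$. Every seed with sufficiently many vertices $N$ extends to an instance with $h+3$ colors and $n=O(Kh^2N)$ vertices that has the following property. With probability at least $1-\varepsilon$ over the initialization, for both versions of AM with $K$ clusters and for all visiting orders, the iterations after the first reproduce a run of the same version from the seed, including its termination.*

*Proof.* The colors are red, blue, gray, and the *steering colors* $1,\dots,h$. Put
$$S=8KN,\qquad Q=4hS,\qquad P=1+2Q+Sh(h+1)/2.$$
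Add two *anchor* sets $A_{+1},A_{-1}$ of $P$ vertices each. Let $V_\alpha$ be the union of $A_\alpha$ and the seed's initial cluster $\alpha$. Color the new pairs so that:

- each $x\in V_{+1}$ has $cS$ edges of steering color $c$ to $A_{+1}$;
- each $x\in V_{-1}$ has $(h+1-c)S$ edges of steering color $c$ to $A_{-1}$;
- each anchor vertex has $Q$ red and $Q$ blue edges within its anchor set;
- each seed vertex has $Q$ red and $Q$ blue edges to each anchor set;
- all other new pairs are gray.

The edges at different seed vertices can be colored independently. Within an anchor set, the required degrees are even and sum to $P-1$. They are obtained by splitting the complete graph on $\mathbb Z_P$, where $P$ is odd, into its $(P-1)/2$ two-regular circulants.

*The initialization.* The initial cluster colors fail to be distinct steering colors with probability at most $(3K+\binom K2)/(h+3)\le\varepsilon/2$.

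For $x\in V_\alpha$, a steering color $c$ and a cluster $k$, count the color-$c$ neighbors of $x$ in $A_\alpha$ that start in cluster $k$. This count is binomial with at most $hS$ trials. By Hoeffding's inequality, it differs from its mean by more than $2N$ with probability at most $2e^{-N/(hK)}$. For large $N$, a union bound shows that all $nhK$ counts are within $2N$ of their means, except with probability at most $\varepsilon/2$. Assume from now on that neither failure occurs.

*The first assignment step.* Let $k_{+1}$ be the cluster with the largest initial color and $k_{-1}$ the one with the smallest. For $x\in V_\alpha$, the means above for different colors differ by at least $S/K=8N$. So initially $A_\alpha$ contributes at least $4N$ more to the score of $k_\alpha$ than to that of any other cluster. This advantage cannot decrease when vertices of $A_\alpha$ move into $k_\alpha$.

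The other anchor set contributes zero to every score of $x$, and the seed vertices affect a difference of two scores by at most $N$. By induction over the visits, each $x\in V_\alpha$ chooses $k_\alpha$, in either version and in any order. After this step, cluster $k_\alpha$ equals $V_\alpha$ and the other clusters are empty.

*All later steps.* Suppose each $A_\alpha$ lies in $k_\alpha$ and all seed vertices lie in these two clusters. Each of the two has at least $PQ/2=2PhS$ red edges, and at least that many blue edges. It has at most $(P/2+N)hS\le PhS$ edges of any steering color, and at most $PN\le PhS$ gray edges. So it is colored red or blue. The new pairs supply equally many red and blue edges, so the comparison is the same as in the seed instance. In the first iteration this comparison is strict, by Definition 1. Empty clusters keep their colors.

An anchor vertex now has score at least $Q$ in its own cluster and at most $N$ elsewhere, so it stays. For a seed vertex, the score of $k_\alpha$ is $Q$ plus the corresponding score in the seed instance. This is at least $Q-N>0$, whereas empty clusters have score $0$. The vertex therefore chooses exactly as in the seed instance, and the assumption is preserved. ∎

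Applying Lemma 6 to the seeds of Corollary 1 and Theorem 2(i) gives the final result.

**Theorem 3** *For every $K\ge2$ and $0<\varepsilon<1$ there is $\delta>0$ such that each of the following holds on some instances with $O(K^2/\varepsilon)$ colors and arbitrarily many vertices $n$, with probability at least $1-\varepsilon$ over a uniformly random initialization.*

*(i) In-place AM with $K$ clusters performs at least $\delta n^2$ iterations, even if the visiting orders are chosen with knowledge of the initialization.*

*(ii) Batch AM with $K$ clusters terminates, but only after at least $2^{\delta n}$ iterations.*

By Proposition 1, both bounds are optimal up to the value of $\delta$.

## 6. RELATED WORK

**Chromatic correlation clustering.** Theoretical work after [2] has concentrated on approximation. Anava et al. [1] gave the first constant factor, and later ratios include 3 [7], 2.5 [14] and 1.64 [8]. We know of no earlier lower bound on the number of iterations of AM.

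**Unweighted local search.** The closest work to Section 3 is that of Papp and Wattenhofer [9] on minority processes, which for two states are local search for Max-Cut. They prove that $\Omega(n^2)$ moves are possible under a worst-case order, and that $\Omega(n^{2-\epsilon})$ moves can be forced under every order. Theorem 1 closes this gap, also in their models with concurrent moves. Their construction is hierarchical too, but it is built from gadgets that are used up and then recharged. Our sets $F_{\pm1}$ are their device for fixing signs. Up to alternating signs, a single gear passes through the states of the familiar twisted-ring (Johnson) counter.

For majority processes, Frischknecht et al. [4] construct synchronous runs of $\Omega(n^2/\log^2n)$ rounds. They also show that a favorable sequential order always finishes in $O(n)$ moves.

Papp and Wattenhofer [10] obtain $\Omega(n^2)$ moves from a random start when an adversary chooses the order. They also use auxiliary vertices that first impose a starting state and then cancel out. Lemma 6 follows that plan, but uses the recoloring step to make it work under every order.

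**Exponential runs.** Exponential lower bounds are known for weighted Max-Cut [12] and for $k$-means [13]. There the objective improves in every step, so exponentially many objective values are needed. Our objective takes only $O(n^2)$ values.

Synchronous threshold networks with one symmetric matrix have period at most two [6, 11]. **PSPACE**-completeness is known for majority dynamics on directed graphs [3], and on undirected graphs under a prescribed block-sequential schedule [5]. Like these works, we simulate Boolean networks. In our setting the graph is undirected and all vertices update together, so the asymmetry has to come from AM's own choice of colors.

## 7. CONCLUSIONS

For a fixed number of clusters and a large enough fixed number of colors, the worst-case iteration count of AM is $\Theta(n^2)$ in place and $2^{\Theta(n)}$ for terminating batch runs. Random initialization avoids neither bound, and no visiting order avoids the first.

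The constants in our lower bounds are small, and we make no claim about typical data. The instances of Theorem 3 are dense, and their number of colors grows with $1/\varepsilon$. It remains open whether that theorem holds with only two colors and with probability tending to one.
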